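# Recovering Sensitive Rows from a Linear Sketch: Robust Regression under Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-pass importance sampler of Mahabadi, Woodruff and Zhou has two parts: linear sketches that return noisy gradients, and an explicit list of the sensitive rows. We ask whether the list can be read off from a linear sketch, and show that it can. A sketch of $\tilde O(kd^2)$ words returns, bit for bit, every row of sensitivity above $1/k$. This lets robust regression handle deletions of rows in the same space as insertions alone, up to logarithmic factors. First, $\tilde O(Td^2)$ words support $T$ steps of SGD with the optimal sampling distribution, even if rows are inserted and deleted adaptively between steps. Second, $\tilde O(d^2/\varepsilon^2)$ words yield $\tilde O(d/\varepsilon^2)$ surviving rows that form a $(1\pm\varepsilon)$-coreset for all subquadratic losses at once, including the Huber and Tukey losses at every threshold. All three space bounds are optimal up to logarithmic factors.

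## 1 Introduction

In robust regression we are given rows $\mathbf a_i\in\mathbb R^d$ with labels $b_i$, and we minimize

$$\mathcal L(\mathbf x)=\sum_i M(r_i),\qquad r_i=\langle \mathbf a_i,\mathbf x\rangle-b_i .$$

Call $M$ *subquadratic* if it is even, $M(0)=0$, and for $r>0$ the function $M(r)$ is non-decreasing while $M(r)/r^2$ is non-increasing. The Huber, Tukey and Cauchy losses are subquadratic, as is $|r|^p$ for $0<p\le2$.

Stochastic gradient descent (SGD) estimates $\nabla\mathcal L(\mathbf x)$ from one random row. The second moment of this estimate is smallest when row $i$ is drawn with probability

$$p_i=\frac{v_i}{V},\qquad v_i=\|\mathbf a_i\|_2\,|M'(r_i)|,\qquad V=\sum_j v_j,$$

and it then equals $V^2$. Mahabadi, Woodruff and Zhou [MWZ22] give a one-pass algorithm that approximates $T$ such draws in $\tilde O(Td^2)$ words. Its main component, the $G$-sampler, is a linear sketch whose buckets hold signed sums of the matrices $\mathbf a_i\otimes\mathbf a_i$.

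Their full algorithm is not linear. Some rows are *sensitive*, meaning that they carry a large share of the total for some $\mathbf x$, and these rows are kept in a separate list. The list can be maintained because sensitivities only decrease as rows arrive. This fails once training examples can also be withdrawn.

**Example 1.1.** Insert many rows $(1,\mathbf w_i)$ and many rows $(0,\mathbf w_i)$, with random sign vectors $\mathbf w_i$ and zero labels. No row is sensitive. Now delete all but one row of the first kind. The survivor carries the entire gradient at $\mathbf x=\mathbf e_1$. Nothing distinguished it on arrival, and too many rows remain to use sparse recovery.

We therefore ask: *can the sensitive rows be recovered exactly from a linear sketch that is about as small as their list?* There can be $\Omega(kd)$ rows of sensitivity above $1/k$, so the list can take $\Omega(kd^2)$ words. Spending a $d\times d$ bucket on each row would take $kd^3$ words. The next example suggests that this is wasteful.

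**Example 1.2.** Suppose one bucket receives the rows $(\mathbf e_j,\mathbf w_j)$ for $j\le d/2$, along with any number of rows $(\mathbf 0,\mathbf w)$. Multiplying its matrix by $\mathbf e_j$ returns the $j$-th row up to sign. So the bucket holds $d/2$ recoverable rows, provided that we know which vectors to multiply by.

We show that such vectors can be found in general, and that the rows can be recovered exactly even when other rows interfere.

In our model an update inserts or deletes a *record* $(i,\mathbf a_i,b_i)$. A deletion repeats the record being deleted, and the records present at any time, called *live*, have distinct names $i\in[n]$. The *$k$-shell* consists of the rows removed by repeatedly discarding a row whose leverage score in what remains of $[\mathbf A,\mathbf b]$ exceeds $1/k$.

**Theorem 1.3.** *There is a linear sketch with $\tilde O(kd^2)$ words and update time $\tilde O(d^2)$ that, with high probability, returns exactly the records of the $k$-shell. The shell has $\tilde O(kd)$ rows. It contains every row with $M(r_i)>\mathcal L(\mathbf x)/k$ for some $\mathbf x$ and some subquadratic $M$.*

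The first consequence is a sampler with the space and update time of [MWZ22] that also supports deletions.

**Theorem 1.4.** *Suppose $|M'|$ is within a constant factor of a subquadratic function. There is an algorithm with $\tilde O(Td^2)$ words and amortized update time $\tilde O(d^2)$ that answers $T$ queries $\mathbf x$, interleaved with insertions and deletions. Both queries and updates may depend on earlier answers. With high probability, its answers agree with those of an ideal process in which, conditioned on the past, each query returns*

1. *a live record, equal to record $i$ with probability exactly $p_i$; and*
2. *up to relative rounding error $1/\mathrm{poly}(n)$, a multiple $\mathbf w$ of that record's gradient with $\mathbb E\,\mathbf w=\nabla\mathcal L(\mathbf x)$ and $\mathbb E\|\mathbf w\|_2^2=2V^2$.*

The second consequence is a coreset that does not depend on the loss.

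**Theorem 1.5.** *There is an algorithm with $\tilde O(d^2/\varepsilon^2)$ words and amortized update time $\tilde O(d^2)$ that reads a fixed stream of insertions and deletions and outputs $\tilde O(d/\varepsilon^2)$ live records with weights $w_i>0$. With high probability,*

$$\sum_i w_iM(r_i)=(1\pm\varepsilon)\,\mathcal L(\mathbf x)$$

*holds simultaneously for all subquadratic $M$ and all $\mathbf x$ with word-size entries. For convex subquadratic $M$ it holds for all $\mathbf x\in\mathbb R^d$.*

In all three theorems, decoding takes time polynomial in the size of the sketch. Section 5 gives matching space lower bounds.

The closest earlier sketches fall into two groups. The first recovers rows exactly but needs a known dictionary. Kapralov et al. [KLM+14] sparsify graphs under deletions and extend this to matrices whose rows come from a list that the decoder enumerates. For general rows that list has size $2^{\Theta(d\log n)}$.

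The second group handles general rows but does not return them. The samplers of [MRWZ20] and of Munteanu and Omlor [MO24] output perturbed rows, and the latter give coresets of polynomial size for $L_p$, logistic and related losses. Oblivious sketches give an $O(1)$-approximation for Huber regression [CW15] and an $O(\log n)$-approximation for Tukey regression [CWW19]. This group allows updates to single entries, which is a more general model than ours. Exact recovery needs linear space in that model (Section 5).

Without deletions, Jambulapati, Lee, Liu and Sidford [JLLS24] construct coresets of size $\tilde O(d/\varepsilon^2)$ for a broad class of losses, including Huber, using weights tailored to the loss. See [BDM+20, WWXZ26] for row-arrival streams. Theorem 1.5 attains this size from a linear sketch, with one coreset serving every loss.

### 1.1 Our Techniques

**Finding the query vectors.** We hash the rows into $O(k)$ buckets, so that a row of leverage above $1/k$ usually has leverage close to $1$ within its bucket. A similar use of hashing appears in [MMWY22]. Within the bucket we keep $O(d)$ signed sums of rows. The sum containing our row may be far from it in Euclidean norm. It is close, however, in the norm defined by the inverse Gram matrix of the bucket. Solving one linear system therefore gives a vector $\mathbf y$ that nearly isolates the row.

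**Removing the noise.** We replace one factor of $\mathbf a_i\otimes\mathbf a_i$ by an error-correcting encoding of the whole record. Multiplication by $\mathbf y$ then gives a codeword with a small fraction of wrong signs. Codes are a standard way to identify indices in sparse recovery [GLPS12]. Here they carry the row itself, and one matrix with $\tilde O(d^2)$ entries serves all $O(d)$ query vectors of its bucket.

**Peeling.** A row recovered exactly can be subtracted from the sketch, which may expose further rows. The sequence of removals depends only on the data, so the same sketch can be decoded throughout. What remains is a *core* with uniformly small leverage scores. It plays the role that strong components play in graph sparsification [BK96], and that an analogous decomposition plays for codes [KPS24].

**Importance sampling.** We draw each sample by a race of exponential clocks, as in [JW18], and estimate $V$ from the winning times, as in [Coh97]. A row is filed according to its norm divided by its smallest clock over all races. Each update thus touches one sketch, and we show that every winner lies in the shell of that sketch.

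**Coresets.** We keep the shell, halve the core at random and repeat. Repeated halving goes back to Talagrand [Tal90]; see also [CLM+15]. We prove that small leverage scores alone make a halving step accurate for every subquadratic loss. The proof splits the loss into dyadic pieces and refines a cover of the residual vectors from large scales to small ones.

### 1.2 Applications

**$L_p$ regression.** Theorem 1.4 applies for $1\le p\le3$, taking $M'(0)=0$, and Theorem 1.5 applies for $0<p\le2$. The case $p=2$ gives a spectral sparsifier made of input rows, for arbitrary rows under deletions.

**Huber estimator.** Both theorems apply, and they also apply to the Fair and $L_1$-$L_2$ losses. The coreset problem is convex. Its threshold can be tuned on the coreset itself, because the guarantee holds for all thresholds together.

**Tukey and Cauchy estimators.** Theorem 1.5 reduces these non-convex problems to $\tilde O(d/\varepsilon^2)$ weighted rows. Theorem 1.4 does not cover them.

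**Ridge, Lasso and group Lasso.** Adding a non-negative regularizer to both sides preserves the coreset guarantee. For SGD, its subgradient is added to $\mathbf w$ exactly.

### 1.3 Preliminaries

Write $\mathbf z_i=(\mathbf a_i,b_i)$ and $D=d+1$, so that $r_i=\langle\mathbf z_i,(\mathbf x,-1)\rangle$. The entries of $\mathbf z_i$ are integers bounded by $\Delta=\mathrm{poly}(n)$. A word has $O(\log n)$ bits, and *word-size* entries are multiples of $1/\Delta$ in $[-\Delta,\Delta]$. The stream length and $d,k,T,1/\varepsilon$ are at most $\mathrm{poly}(n)$.

High probability means $1-n^{-c}$ for any desired constant $c$. We fix an integer $L=\Theta(\log n)$ with a sufficiently large constant, and $\tilde O$ hides powers of $L$.

For a set $U$ of rows, let $\mathbf Z$ be their matrix and $\mathbf P$ the orthogonal projector onto its column space. The *leverage score* of $i\in U$ is

$$\tau_i(U)=\mathbf P_{ii}=\max_{\mathbf y}\frac{\langle\mathbf z_i,\mathbf y\rangle^2}{\|\mathbf Z\mathbf y\|_2^2},$$

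where $0/0=0$. Adding rows to $U$ cannot increase it. We use four known facts.

**Fact 1.6** (CountSketch [CCF04]). *A linear sketch with $O(L)$ counters and pairwise independent hashing estimates any fixed coordinate of a vector $\mathbf u$ within $\|\mathbf u\|_2/10$, with probability $1-2^{-L}$.*

**Fact 1.7** ([Spi96]). *There are a constant $\delta_0\in(0,1)$ and codes $\mathrm{Enc}:\{0,1\}^b\to\{\pm1\}^{O(b)}$ that correct a $\delta_0$ fraction of errors, with linear-time encoding and decoding.*

**Fact 1.8** (dual Sudakov inequality [PT86]). *Let $\mathbf g$ be a standard Gaussian vector in a Euclidean space, and let $\|\cdot\|$ be any norm on that space. The Euclidean unit ball is covered by $\exp(O((\mathbb E\|\mathbf g\|/t)^2))$ balls of $\|\cdot\|$-radius $t$.*

**Fact 1.9** (see [SSS95]). *Let $X_j\in[0,1]$ be $K$-wise independent with $\sum_j\mathbb EX_j\le K/6$. Their $K$-th elementary symmetric sum has expectation at most $(K/6)^K/K!\le2^{-K}$, and $\Pr[\sum_jX_j\ge K]\le2^{-K}$. Moreover, for even $h$ and $h$-wise independent uniform signs $\mathbf s$, we have $\Pr[|\langle\mathbf s,\mathbf u\rangle|>e\sqrt h\,\|\mathbf u\|_2]\le e^{-h}$.*

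A $K$-wise independent hash function takes $O(K)$ words. It can be evaluated in amortized time $\tilde O(1)$ by buffering $K$ updates and using multipoint polynomial evaluation, as in [KNPW11].

## 2 Row Recovery Algorithm

We first recover the rows of large leverage, and then the entire shell.

### 2.1 Heavy Rows

Let $\delta=\delta_0/100$. Let $\beta$ and $m$ be the least powers of two with $\beta\ge k/\delta$ and $m\ge D/\delta$.

> **Algorithm 1: One trial of row recovery**
>
> Draw $f:[n]\to[\beta]$, $h:[n]\to[m]$ and signs $\sigma,\sigma':[n]\to\{\pm1\}$ from four independent, pairwise independent families.
>
> *Processing.* For each bucket $B$, consisting of the live rows with a given value of $f$, maintain:
> 1. the Gram matrix $\mathbf H=\sum_{j\in B}\mathbf z_j\mathbf z_j^\top$;
> 2. the sums $\mathbf c_q=\sum_{j\in B:\,h(j)=q}\sigma_j\mathbf z_j$ for $q\in[m]$;
> 3. the matrix $\mathbf Y=\sum_{j\in B}\sigma'_j\,\mathrm{Enc}(j,\mathbf z_j)\,\mathbf z_j^\top$;
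> 4. an independent CountSketch with vector-valued counters, in which the key $(j,\mathbf z_j)$ has value $\mathbf z_j$.
>
> *Post-processing.* For each bucket and each $q\in[m]$:
>
> 5. Find a solution of $\mathbf H\mathbf y=\mathbf c_q$.
> 6. Decode $\mathrm{sgn}(\mathbf Y\mathbf y)$ and its negation, obtaining up to two candidate records.
> 7. Multiply the CountSketch counters by $\mathbf y$. Report each candidate whose estimate has absolute value above $\sqrt{\mathbf y^\top\mathbf H\mathbf y}/10$.

Every stored quantity is a sum over the live records, so a deletion subtracts what the insertion added. A record has $O(dL)$ bits. Hence each bucket takes $\tilde O(d^2)$ words, and each update takes $\tilde O(d^2)$ time.

**Lemma 2.1.** *Fix the live set $U$. With high probability, Algorithm 1 reports only live records. It reports each row with $\tau_i(U)>1/k$ with probability at least $1/2$.*

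**Proof.** Let $\mathbf Z$ be the matrix of a bucket. Step 7 queries a CountSketch of $\mathbf Z\mathbf y$, viewed as a vector indexed by all possible records. This vector has norm $\sqrt{\mathbf y^\top\mathbf H\mathbf y}$ and vanishes on records that are not live. Both $\mathbf y$ and the candidates are independent of this CountSketch. Fact 1.6 and a union bound give the first claim.

Now suppose $\tau_i(U)>1/k$. Choose $\mathbf y^*$ with $\langle\mathbf z_i,\mathbf y^*\rangle=1$ and $\sum_{j\in U}\langle\mathbf z_j,\mathbf y^*\rangle^2<k$. Let $B$ be the bucket of $i$, with matrix $\mathbf Z$ and projector $\mathbf P$. Then

$$\mathbb E\|(\mathbf I-\mathbf P)\mathbf e_i\|_2^2\le\mathbb E\|\mathbf e_i-\mathbf Z\mathbf y^*\|_2^2=\mathbb E\sum_{j\in B\setminus\{i\}}\langle\mathbf z_j,\mathbf y^*\rangle^2\le\frac k\beta\le\delta .$$

Take $q=h(i)$ and write $\mathbf c_q=\mathbf Z^\top(\sigma_i\mathbf e_i+\boldsymbol\xi)$, where $\boldsymbol\xi$ holds the signs of the other rows in that sum. The system in Step 5 consists of normal equations, so it is solvable and every solution satisfies

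$$\mathbf Z\mathbf y=\mathbf P(\sigma_i\mathbf e_i+\boldsymbol\xi)=\sigma_i\mathbf e_i+\boldsymbol\eta,\qquad \boldsymbol\eta=\mathbf P\boldsymbol\xi-\sigma_i(\mathbf I-\mathbf P)\mathbf e_i .$$

Given $B$, pairwise independence yields $\mathbb E\|\mathbf P\boldsymbol\xi\|_2^2=\sum_{j\ne i}\mathbf P_{jj}/m\le D/m\le\delta$. The two parts of $\boldsymbol\eta$ are orthogonal, so $\mathbb E\|\boldsymbol\eta\|_2^2\le2\delta$. Next,

$$\mathbf Y\mathbf y=\sigma_i\sigma'_i\,\mathrm{Enc}(i,\mathbf z_i)+\sum_{j\in B}\sigma'_j\eta_j\,\mathrm{Enc}(j,\mathbf z_j).$$

Since $\sigma'$ is independent of $\boldsymbol\eta$, each coordinate of the last sum has second moment at most $2\delta$. It can change a sign only if its magnitude is at least $1$. The expected fraction of wrong signs is therefore at most $2\delta$, and Step 6 finds record $i$ except with probability $2\delta/\delta_0=0.02$.

Finally, $\|\boldsymbol\eta\|_2\le1/3$ except with probability $18\delta\le0.18$. In that case $|(\mathbf Z\mathbf y)_i|\ge2/3\ge\|\mathbf Z\mathbf y\|_2/2$, so Step 7 accepts with high probability. ∎

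### 2.2 Peeling Algorithm

Call a set of rows *$k$-flat* if all its leverage scores are at most $1/k$. A union of flat sets is flat, so every set $U$ has a largest flat subset, its *core*. The core is monotone in $U$.

A core row has leverage at most $1/k$ in every superset of the core. Thus discarding rows of leverage above $1/k$, in any order, ends exactly at the core. The shell is its complement.

**Lemma 2.2.** *Let $\mathbf u$ lie in the column space of a $k$-flat set, and suppose $u_i\neq0$. Then $\sum_j\min(u_j^2/u_i^2,1)\ge k$.*

**Proof.** Each term is at least $u_j^2/\|\mathbf u\|_\infty^2$, and flatness gives $\|\mathbf u\|_\infty^2\le\|\mathbf u\|_2^2/k$. ∎

We bound the size of the shell by the determinant argument that Woodruff and Yasuda [WY22] use for online leverage scores.

**Lemma 2.3.** *The $k$-shell has $O(kdL)$ rows.*

**Proof.** List the core first, followed by the $s$ shell rows in reverse order of removal. Each shell row has leverage above $1/k$ in the prefix that it ends. Track the product $\pi$ of the nonzero eigenvalues of the prefix's Gram matrix.

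A row in the span of its predecessors multiplies $\pi$ by $1/(1-\tau)\ge e^\tau$, where $\tau$ is its leverage in that prefix. Any other row multiplies $\pi$ by its squared distance from that span. There are at most $D$ rows of the second kind, and the product of their squared distances is their Gram determinant, a positive integer. At the end, therefore, $e^{(s-D)/k}\le\pi\le(nD\Delta^2)^D$. ∎

**Proof of Theorem 1.3.** Maintain $L$ independent trials of Algorithm 1 and the Gram matrix of all live rows. To decode, run the trials and use this Gram matrix to compute the exact leverage of each reported row. Among those with leverage above $1/k$, output the one with the smallest name. Delete it from a working copy of the sketch, and repeat until none is found.

Let $U_0\supset U_1\supset\cdots$ be the sets that this rule visits when given full access to the data. There are at most $n+1$ of them, and they do not depend on the randomness of the sketch. By Lemma 2.1, with high probability the trials report all rows of leverage above $1/k$, and no false record, on every $U_t$. By linearity and induction, the decoder follows this sequence and outputs the shell.

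Solutions of the linear systems need $\tilde O(d)$ bits per entry, by Cramer's rule. They can be computed in polynomial time and $\tilde O(d^2)$ words by working modulo one prime at a time. Together with Lemma 2.3, this gives the resource bounds.

Finally, every subquadratic function satisfies

$$M(r')\ge M(r)\min(r'^2/r^2,1)\qquad(r\ne0).\tag{1}$$

By Lemma 2.2, every core row has $\mathcal L(\mathbf x)\ge kM(r_i)$. ∎

## 3 SGD Algorithm and Analysis

Write $g=|M'|$. By (1), there is a constant $\lambda\in(0,1]$ with $g(r')\ge\lambda g(r)\min(r'^2/r^2,1)$. Let $R$ be the least power of two with $R\ge3T$. Set $\zeta=2^{-L}$, $K=CRL$ for a large constant $C$, and $k=K/\lambda$.

For each name $i$, let $\mu_i$ be exponential with rate $R$, let $t_i$ be uniform in $[R]$, and let $E'_{i,t}$ be exponential with rate $1$. Define the *clocks*

$$E_{i,t}=\begin{cases}\mu_i,&t=t_i,\\ \mu_i+E'_{i,t},&t\ne t_i.\end{cases}$$

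Under full independence, memorylessness shows that the clocks are independent exponentials of rate $1$, with $\min_tE_{i,t}=\mu_i$. We draw the pairs $(\mu_i,t_i)$ and the variables $E'_{i,t}$ from two independent $2K$-wise independent families. Any $2K$ clocks are then independent.

The algorithm generates only the first $O(L)$ bits of each underlying uniform variable. In the analysis we extend these by independent random bits. With high probability every computed clock is within $\zeta^2/2$, and within a factor of $2$, of the exact clock. We then call the computed clocks *accurate*.

> **Algorithm 2: Importance sampling under deletions**
>
> *Processing.* Ignore rows with $\mathbf a_i=\mathbf 0$. Assign row $i$ to the class $\lfloor\log_2(\|\mathbf a_i\|_2/\mu_i)\rfloor$, using the computed $\mu_i$. Maintain the sketch of Theorem 1.3 for each of the $O(L)$ classes.
>
> *Race $t$ at query $\mathbf x$.* Recover all shells. Among their rows with $v_i>0$, return the row minimizing $E_{i,t}/v_i$, together with $q=\lceil E_{i,t}/\zeta\rceil$. Its winning time is $q\zeta/v_i$. If there is no such row, report that all gradients vanish.
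>
> *SGD step.* Run the next three races at $\mathbf x$. Let $i$ be the first winner and $\Gamma$ the sum of the three winning times. Return record $i$ and $\mathbf w=\frac2\Gamma\cdot\frac{M'(r_i)\mathbf a_i}{v_i}$.

The *ideal process* runs the same races over all live rows, with exact and fully independent clocks. Races with $V=0$ are trivial in both processes, so we disregard them.

Fix the random choices of the user. A *transcript* $\omega$ lists the pair $(i,q)$ returned in each race. It determines all updates and queries, and hence the weights $v_j$ in each race. Call it *short* if $q\zeta\le Lp_i$ in every race. There are at most $(nL/\zeta+1)^R\le2^{K/2}$ short transcripts.

For a short $\omega$, let $\mathcal E_\omega$ be the event that in every race $t$, with $(i,q)$ as specified by $\omega$,

$$E_{i,t}\in[(q-1)\zeta+\zeta^2,\ q\zeta-\zeta^2],\qquad E_{j,t}>q\zeta\,v_j/v_i+\zeta^2\quad\text{for all live }j\ne i .$$

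On this event, races over all live rows produce $\omega$, whether they use exact or accurate clocks. In particular, these events are disjoint. We first show that limited independence barely changes their probabilities.

**Lemma 3.1.** *Under full independence, some $\mathcal E_\omega$ occurs with high probability. Passing to $2K$-wise independent clocks changes each $\Pr[\mathcal E_\omega]$ by at most $2^{-K}$.*

**Proof.** Condition on the past of an ideal race. Row $i$ wins with probability $p_i$. The unrounded winning time is exponential with rate $V$, and each loser's clock exceeds $E_{i,t}v_j/v_i$ by a fresh exponential of rate $1$. Consider four bad events.

- The winner has $p_i<\sqrt\zeta$. This has probability at most $n\sqrt\zeta$.
- The winning time exceeds $(L-1)/V$. This has probability $e^{1-L}$.
- Some clock is within $\zeta^2$ of a multiple of $\zeta$. This has probability $O(n\zeta)$.
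- Some loser's excess is at most $2\sqrt\zeta$. This has probability at most $2n\sqrt\zeta$.

If none occurs, then $q\zeta\le(L-1)p_i+\zeta\le Lp_i$ and $\zeta v_j/v_i+\zeta^2\le2\sqrt\zeta$. So the race meets all the requirements. A union bound over the races proves the first claim.

For the second, $\mathcal E_\omega$ restricts at most $R$ winning clocks and requires that none of a list of events occurs. Each listed event concerns a different losing clock, and their probabilities sum to at most $R(L+1)\le K/6$. Truncate inclusion–exclusion over this list at orders $K-1$ and $K$. The two truncations bound $\Pr[\mathcal E_\omega]$ from opposite sides and differ by at most $2^{-K}$, by Fact 1.9. Each of their terms involves at most $K+R\le2K$ clocks, so they are the same under both distributions. ∎

Next we show that restricting the races to the shells loses nothing.

**Lemma 3.2.** *With high probability, for every short $\omega$ such that $\mathcal E_\omega$ occurs, each winner in $\omega$ lies in the shell of its class at the time of its race.*

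**Proof.** Fix a short $\omega$, a race $t$ and a class $c$. This fixes the live set and the query. Put $\theta=2^{-c-2}V/L$ and

$$X=\sum_{j\text{ live}}\mathbf 1\big[\mu_j\le2^{1-c}\|\mathbf a_j\|_2\big]\,\min\big(g(r_j)/\theta,\,1\big).$$

Then $\mathbb EX\le R\,2^{1-c}V/\theta=8RL\le K/6$, so $\Pr[X\ge K]\le2^{-K}$. By a union bound, with high probability $X<K$ for all $\omega,t,c$, and the computed clocks are accurate.

Suppose $\mathcal E_\omega$ occurs and the winner $i$ of race $t$ is in class $c$. Then

$$2^{-c-2}\|\mathbf a_i\|_2\le\mu_i\le E_{i,t}\le L\|\mathbf a_i\|_2\,g(r_i)/V,$$

so $g(r_i)\ge\theta$. In particular $r_i\neq0$. Every row of class $c$ satisfies the indicator in $X$, and therefore

$$\lambda\sum_{j\text{ in class }c}\min(r_j^2/r_i^2,1)\le\sum_{j\text{ in class }c}\min\big(g(r_j)/g(r_i),1\big)\le X<\lambda k .$$

By Lemma 2.2, row $i$ is not in the core of its class. ∎

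**Proof of Theorem 1.4.** By Lemmas 3.1 and 3.2, with high probability the computed clocks are accurate, some $\mathcal E_\omega$ occurs, and all winners in $\omega$ lie in shells. Fix such clocks. The $O(RL)$ sets whose shells are needed along $\omega$ are now fixed, independently of the randomness inside the sketches. With high probability Theorem 1.3 succeeds on all of them, and by induction the algorithm produces $\omega$.

Summing the second part of Lemma 3.1 over the short transcripts shows that the real and ideal transcripts are within total variation distance $1/\mathrm{poly}(n)$.

In an ideal step, the first winner has distribution $p$. The three unrounded winning times are independent exponentials of rate $V$, and they are independent of the winners. Their sum $\Gamma$ satisfies $\mathbb E[2/\Gamma]=V$ and $\mathbb E[4/\Gamma^2]=2V^2$, which gives the stated moments. With high probability, rounding changes $\Gamma$ by at most $3\sqrt\zeta/V$ while $\Gamma\ge\zeta^{1/4}/V$.

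The algorithm stores $O(L)$ sketches with $k=\tilde O(T)$ and a buffer of $O(K)$ updates, for a total of $\tilde O(Td^2)$ words. An update evaluates only $\mu_i$ and changes one sketch. ∎

## 4 Coreset Algorithm and Analysis

Set $k=CL^8/\varepsilon^2$ for a large constant $C$. In this section each vector of random signs is $C'(dL+\sqrt k)$-wise independent, for a large constant $C'$.

> **Algorithm 3: One coreset for all subquadratic losses**
>
> *Processing.* Draw independent sign vectors $\mathbf s_0,\dots,\mathbf s_{L-1}$, indexed by names. Let $U_0$ be the live set, and let $U_{\ell+1}=\{i\in U_\ell:s_{\ell,i}=1\}$. Maintain the sketch of Theorem 1.3 for each $U_\ell$.
>
> *Post-processing.* Recover all shells. Give each recovered row weight $2^\ell$, where $\ell$ is the first level whose shell contains it.

We first analyze one halving step at one scale of the loss. Let $\nu(\mathbf v)=\sum_j\min(v_j^2,1)$. Let $\Phi$ be the set of even, $4$-Lipschitz functions that vanish on $[0,1]$ and are constant on $[2,\infty)$.

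**Lemma 4.1.** *Let $\mathcal S$ be the column space of a fixed $k$-flat set. With high probability over the signs $\mathbf s$, all $\phi\in\Phi$ and all $\mathbf v\in\mathcal S$ with $\|\mathbf v\|_\infty\le2^L$ satisfy*

$$\Big|\sum_js_j\phi(v_j)\Big|\le O(L^2/\sqrt k)\,\nu(\mathbf v).$$

**Proof.** If $\|\mathbf v\|_\infty\le1$, the sum vanishes. Otherwise $\nu(\mathbf v)\ge k$ by Lemma 2.2. It therefore suffices to prove the bound $O(NL^2/\sqrt k)$ on

$$\mathcal S_N=\{\mathbf v\in\mathcal S:\ \|\mathbf v\|_\infty\le2^L,\ \nu(\mathbf v)\le N\}$$

for each $N\in\{k,2k,4k,\dots\}$ up to $2n$.

*Covering.* Each coordinate of a standard Gaussian vector in $\mathcal S$ has variance at most $1/k$, so its expected $L_\infty$ norm is $O(\sqrt{L/k})$. By Fact 1.8, a subset of $\mathcal S$ with Euclidean diameter $\varrho$ can be split into

$$\exp\big(O(L\varrho^2/(kt^2))\big)\tag{2}$$

cells of $L_\infty$ diameter at most $t$.

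Suppose a cell of $\mathcal S_N$ has $L_\infty$ diameter at most $\rho$, where $\rho\ge1$. Any $\mathbf v,\mathbf v'$ in it satisfy

$$\|\mathbf v-\mathbf v'\|_2^2\le\rho^2\,\nu(\mathbf v-\mathbf v')\le\rho^2\big(2\nu(\mathbf v)+2\nu(\mathbf v')\big)\le4\rho^2N.$$

By (2), the cell splits into $\exp(O(NL/k))$ cells of diameter at most $\rho/2$. Apply this $L+1$ times, starting from $\rho=2^{L+1}$, and then apply (2) once more. For every $t\le1$, we obtain a partition of $\mathcal S_N$ into $\exp(O(NL^2/(kt^2)))$ cells of diameter at most $t$. Since $\dim\mathcal S\le D$, the volume argument also gives a partition into $(O(2^L/t))^D$ such cells. The class $\Phi$ splits into $\exp(O(1/t))$ sets of uniform diameter at most $t$.

Let $\mathcal T$ be the set of vectors $(\phi(v_j))_j$ with $\phi\in\Phi$ and $\mathbf v\in\mathcal S_N$. Each has at most $N$ nonzero entries, all bounded by $4$. Let $a^*=\lceil\log_2\sqrt k\rceil$. For $0\le a\le a^*$, taking $t=2^{-a}/5$ gives an $L_\infty$ net $\mathcal T_a\subseteq\mathcal T$ of radius $2^{-a}$ and size at most $e^{h_a}$, where

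$$h_a=C_0\min\big(4^aNL^2/k,\ dL+\sqrt k\big)\ge L$$

for an absolute constant $C_0$.

*Chaining.* For $\mathbf u\in\mathcal T$, let $\mathbf u_a$ be a nearest point of $\mathcal T_a$, and put $\mathbf u_{-1}=\mathbf 0$. There are at most $e^{2h_a}$ possible differences $\mathbf u_a-\mathbf u_{a-1}$. Each has at most $2N$ nonzero entries, so its Euclidean norm is $O(2^{-a}\sqrt N)$.

Apply Fact 1.9 with an even $h\in[3h_a,3h_a+2]$. Except with probability $e^{-L}$, all these differences satisfy

$$|\langle\mathbf s,\mathbf u_a-\mathbf u_{a-1}\rangle|=O\big(2^{-a}\sqrt{Nh_a}\big)=O(NL/\sqrt k).$$

Also $\|\mathbf u-\mathbf u_{a^*}\|_1\le2N/\sqrt k$. Summing over the $O(L)$ values of $a$ completes the proof. ∎

We now add up the scales.

**Lemma 4.2.** *On the event of Lemma 4.1, every pair $(M,\mathbf x)$ allowed in Theorem 1.5 satisfies*

$$\Big|\sum_js_jM(r_j)\Big|\le O(L^3/\sqrt k)\sum_jM(r_j),$$

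*where both sums range over the flat set.*

**Proof.** We may assume that the right side is positive. Rescale the residuals and the argument of $M$ so that $\|\mathbf r\|_\infty=1$.

We may also assume $M(2^{-L})\le2^{-L}M(1)$. For convex $M$ this is automatic. If $\mathbf x$ has word-size entries, then every nonzero residual is now at least $1/(D\Delta^3)\ge2^{-L/2}$ in magnitude. Replace $M(r)$ by $2^Lr^2M(2^{-L/2})$ for $|r|\le2^{-L/2}$. The new function is subquadratic, has the required property, and takes the same values on the residuals.

For $a\in[L]$, put $\gamma_a=2^{-a}$ and

$$\phi_a(v)=\frac{M\big(\gamma_a\min(\max(|v|,1),2)\big)}{M(\gamma_a)}-1 .$$

For $1\le v<v'\le2$, subquadraticity gives $0\le\phi_a(v')-\phi_a(v)\le v'^2-v^2$. Thus $\phi_a\in\Phi$. For $|r|\le1$, telescoping gives

$$M(r)=M\big(\min(|r|,2^{-L})\big)+\sum_{a=1}^LM(\gamma_a)\,\phi_a(r/\gamma_a).$$

The first term contributes at most $n2^{-L}M(1)\le k^{-1/2}\sum_jM(r_j)$ to the signed sum. By (1), $M(\gamma_a)\,\nu(\mathbf r/\gamma_a)\le\sum_jM(r_j)$. Applying Lemma 4.1 to each of the other $L$ terms proves the claim. ∎

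**Proof of Theorem 1.5.** With high probability, $U_L$ is empty and every shell is recovered. Let $C_\ell$ be the core of $U_\ell$. Define $W_0=U_0$ and $W_{\ell+1}=C_\ell\cap U_{\ell+1}$. The cores are nested, so $C_\ell\subseteq W_\ell$, and the rows given weight $2^\ell$ are exactly those in $W_\ell\setminus C_\ell$. Put

$$F_\ell=\sum_{a<\ell}2^a\sum_{j\in W_a\setminus C_a}M(r_j)+2^\ell\sum_{j\in W_\ell}M(r_j).$$

Then $F_0=\mathcal L(\mathbf x)$, the coreset has loss $F_L$, and

$$F_{\ell+1}-F_\ell=2^\ell\sum_{j\in C_\ell}s_{\ell,j}M(r_j).$$

The set $C_\ell$ is flat and independent of $\mathbf s_\ell$. By Lemma 4.2, with high probability $|F_{\ell+1}-F_\ell|\le O(L^3/\sqrt k)F_\ell$ for all $\ell$ and all allowed $(M,\mathbf x)$. Hence

$$F_L=\big(1\pm O(L^4/\sqrt k)\big)F_0=(1\pm\varepsilon)F_0.$$

The size and resource bounds follow from Theorem 1.3. ∎

## 5 Lower Bounds

Standard reductions show that the space bounds cannot be improved. We use the fact that the Index problem on $N$ bits needs $\Omega(N)$ bits of one-way communication [KNR99].

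**Proposition 5.1.** *Let $n$ be sufficiently large. Even without deletions, the tasks of Theorems 1.3, 1.4 and 1.5 need $\Omega(kd^2)$, $\Omega(Td^2)$ and $\tilde\Omega(d^2/\varepsilon^2)$ bits, respectively. Here $k\ge2$ in the first bound, $M$ is the Huber loss in the second, and $d=\Omega(\log(1/\varepsilon))$ in the third.*

**Proof.** For each $j\le d/2$, Alice inserts $s$ rows $(\mathbf e_j,\mathbf w)$ with zero labels. The vectors $\mathbf w\in\{0,1\}^{d/2}$ hold her $sd^2/4$ input bits. Every row has leverage at least $1/s$, so for $s=\lceil k\rceil-1$ the shell reveals all her bits.

For $s=T$, Bob queries $\mathbf e_j$ a total of $T$ times, where $j$ is the group containing his bit. The samples are uniform in that group. He sees the row he needs with probability at least $1-1/e-o(1)$, and otherwise guesses. This solves Index.

For the third bound, Li, Wang and Woodruff [LWW20, Corollary 1.8] show that there is a matrix with $d/2$ columns and word-size entries for which any reweighted row subset preserving $\|\mathbf A\mathbf x\|_1$ within $1\pm\varepsilon$ has at least $r=\tilde\Omega(d/\varepsilon^2)$ rows. Append $d/2$ columns of random bits and use zero labels. A correct output specifies at least $r$ records, so any fixed output is correct with probability at most $2^{-rd/2}$. Once its coins are fixed, an algorithm with $S$ bits has at most $2^S$ outputs. Success probability $1/2$ therefore requires $S\ge rd/2-1$. ∎

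Whole-row updates are also necessary for Theorem 1.3. If single entries can be updated, Alice writes $n$ bits in the second column and Bob adds $1$ to entry $(i,1)$. Row $i$ then has leverage $1$, and recovering it solves Index. So that model needs $\Omega(n)$ bits.

## A Second-Order Optimization

For a loss of degree $p$, the appendix of [MWZ22] samples $T$ Hessians in $\tilde O(Td^p)$ words. For $L_p$ regression, row recovery lowers the exponent and allows deletions.

**Corollary A.1.** *Fix a real $p>2$, let $M(r)=|r|^p$, and put $h=\lceil p/2\rceil-1$. Theorem 1.4 holds for Hessians sampled in proportion to their Frobenius norms, with $\tilde O(Td^{2h})$ words and amortized update time $\tilde O(d^{2h})$. Here $2h<p$, and $2h=p-2$ for even $p$.*

**Proof.** The $i$-th Hessian has Frobenius norm proportional to

$$\|\mathbf a_i\|_2^2\,|r_i|^{p-2}=\|\mathbf a_i\|_2^2\;g\big(\langle\mathbf z_i^{\otimes h},(\mathbf x,-1)^{\otimes h}\rangle\big),\qquad g(u)=|u|^{(p-2)/h}.$$

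The function $g$ is subquadratic because $(p-2)/h\le2$. Section 3 uses the factor $\|\mathbf a_i\|_2$ only as a number between $1$ and $\mathrm{poly}(n)$ that is known at each update, so we may replace it by its square. Run Algorithm 2 on the rows $\mathbf z_i^{\otimes h}$, which have dimension $D^h$, while encoding the original records in $\mathbf Y$. ∎
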